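\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newcommand{\Lr}{\widetilde{\mathcal L}}
\newcommand{\Sd}{\mathcal S}
\newcommand{\IA}{I^{\mathrm A}_\alpha}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\begin{document}
\title{Maximal $\alpha$-Leakage with Side Information\\ When the Secret Depends Only on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional maximal $\alpha$-leakage allows the secret $U$ to depend on the adversary's side information $Z$ as well as on the private data $X$. We ask which secret the released data $Y$ exposes most when $U$ is a randomized function of $X$ alone. Alphabets are finite and $1<\alpha\le\infty$. For binary $X$, we prove that the resulting leakage equals the conditional Arimoto mutual information of $X$ itself, maximized over the prior. The formula extends to any number of binary records with a full-support joint law, released and observed through memoryless channels. It can fail, at every such $\alpha$, once $X$ takes three values. For general alphabets we show that the leakage is given by a linear program at $\alpha=\infty$, whereas for each fixed rational $\alpha\in(1,\infty)$ it is NP-hard to approximate within $1/|\mathcal X|$, even if $Z$ is an erased copy of $X$.
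\end{abstract}

\section{Introduction}

The harm done by a data release depends on what the adversary already knows. Maximal leakage \cite{IWK} and its generalization, maximal $\alpha$-leakage \cite{Tunable}, measure how much a release $Y$ helps in guessing the most exposed secret $U$ derived from private data $X$. Issa \textit{et al.} \cite{IWK} and Liao \textit{et al.} \cite{Robust} account for side information $Z$ by maximizing over all secrets with $U-(X,Z)-Y$. Liao \textit{et al.} show that the result is a maximum, over the values $z$, of an Arimoto capacity. Gilani \textit{et al.} \cite{Gilani} extend this formula to a two-parameter family and prove a chain rule, and Saeidian \textit{et al.} \cite{PML} develop a pointwise version.

The extremal secret behind this formula is built from $Z$: it is nearly impossible to guess unless $Z$ takes one selected value. Consequently, if $Z-X-Y$ holds and some value of $Z$ rules out no value of $X$, then for $\alpha>1$ the conditional leakage equals the unconditional one. An adversary who already knows $X$ with $99.9\%$ accuracy is credited with the same gain as one who knows nothing.

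When $Z$ is an earlier measurement or release of $X$, it is more natural to require $U-X-(Y,Z)$. This model is described, but not evaluated, in \cite[Sec.~III]{Robust}. For $\alpha=\infty$ it is also mentioned in \cite[Remark~5]{IWK}, where the resulting quantity is said to appear ``considerably more difficult to analyze.'' We know of no characterization of it for any $\alpha>1$.

In this work, we ask which secret is the worst in this model. Without side information, the worst case is $X$ itself under the least favorable prior \cite{Tunable}. We prove that this remains true for every $\alpha\in(1,\infty]$ and all side information when $X$ is binary, and hence for full-support databases of binary records under memoryless channels. It is false for ternary $X$. For general alphabets, we reduce the case $\alpha=\infty$ to a linear program and prove NP-hardness at each fixed rational $\alpha\in(1,\infty)$.

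The binary result is the main one. For $2\le\alpha<\infty$ it rests on a representation of the guessing payoff of any secret as a positive mixture of the payoffs of $X$ under different priors. No such representation holds in general for $1<\alpha<2$, where we use a convexity argument instead. The representation also bears on the comparison of channels. Hirche \cite{Hirche} defined a R\'enyi version of the more capable order of K\"orner and Marton \cite{KM}, and proposed adding auxiliary variables as in the less noisy order. For binary inputs and $\alpha>1$, we show that this leaves the order unchanged exactly when $\alpha\ge2$.

\section{Preliminaries}

We first review Arimoto's measures \cite{Arimoto}. All alphabets are finite, $\mathcal X$ is the support of $X$, and logarithms are natural. Throughout, $1<\alpha\le\infty$, $\gamma=1-1/\alpha$, and $\|\cdot\|$ is the $\ell_\alpha$ norm.

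\begin{definition}
The Arimoto conditional entropy and conditional mutual information (MI) of order $\alpha$ are
\begin{equation}
H^{\mathrm A}_\alpha(U|Z)=-\frac1\gamma\log\sum_z\|P_{UZ}(\cdot,z)\|,\qquad
\IA(U;Y|Z)=H^{\mathrm A}_\alpha(U|Z)-H^{\mathrm A}_\alpha(U|YZ).
\end{equation}
For constant $Z$ we write $\IA(U;Y)$.
\end{definition}

By \cite[Thm.~1]{Robust}, $\IA(U;Y|Z)$ is the conditional $\alpha$-leakage of $U$. In particular, at $\alpha=\infty$ it is the logarithm of the factor by which $Y$ raises the probability of guessing $U$ for an adversary who holds $Z$. The conditional maximal $\alpha$-leakage of \cite{Robust} is
\begin{equation}
\mathcal L^{\max}_\alpha(X\to Y|Z)=\sup_{U-(X,Z)-Y}\IA(U;Y|Z).
\end{equation}

We will use one elementary inequality. For nonnegative vectors $a_1,\dots,a_N$, superadditivity of $t\mapsto t^\alpha$ and H\"older's inequality give
\begin{equation}\label{eq:basic}
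\Big\|\sum_j a_j\Big\|\ \ge\ \big\|(\|a_1\|,\dots,\|a_N\|)\big\|\ \ge\ N^{-\gamma}\sum_j\|a_j\|.
\end{equation}
The second inequality is tight only if the norms $\|a_j\|$ are all equal.

\section{Restricted Conditional Leakage Measures}

We now define the two quantities to be compared.

\begin{definition}[Restricted and Direct Leakage]
Given $P_{XYZ}$, the restricted conditional maximal $\alpha$-leakage and the direct leakage are, respectively,
\begin{equation}
\Lr_\alpha(X\to Y|Z)=\sup_{U-X-(Y,Z)}\IA(U;Y|Z),\qquad
\Sd_\alpha(X\to Y|Z)=\max_{P_{\tilde X}}\IA(\tilde X;Y|Z).
\end{equation}
Here $U$ takes values in an arbitrary finite alphabet, and $\tilde X$ is an input to the channel $P_{YZ|X}$ with an arbitrary law on $\mathcal X$.
\end{definition}

Both quantities have a useful matrix form. For a nonnegative matrix $A$ with columns indexed by $\mathcal X$, let
\[
f_A(w)=\|Aw\|,\qquad w\in\mathbb R_+^{\mathcal X}.
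\]
For a channel $W$ with outputs $o$, call $w_o=(W(o|x))_{x\in\mathcal X}$ its likelihood vectors, and put $W[f]=\sum_o f(w_o)$. Unless stated otherwise, $W=P_{YZ|X}$ and $V=P_{Z|X}$, so that their likelihood vectors satisfy $v_z=\sum_y w_{y,z}$.

\begin{lemma}\label{lem:matrix}
We have
\begin{equation}\label{eq:matrix}
\Lr_\alpha(X\to Y|Z)=\frac1\gamma\log\sup_{A}\frac{W[f_A]}{V[f_A]},\qquad
\Sd_\alpha(X\to Y|Z)=\frac1\gamma\log\max_{D}\frac{W[f_D]}{V[f_D]},
\end{equation}
where $A$ ranges over nonzero nonnegative matrices and $D$ over the diagonal ones.
\end{lemma}
\begin{proof}
If $U-X-(Y,Z)$ and $A=P_{UX}$, then $P_{UYZ}(\cdot,y,z)=Aw_{y,z}$, so $\IA(U;Y|Z)=\gamma^{-1}\log(W[f_A]/V[f_A])$. The ratio is invariant under scaling of $A$. This proves the second formula and one inequality in the first.

For the other inequality we use the splitting device of \cite{IWK,Robust}. Scale a given $A$ so that column $x$ sums to $P_X(x)-c_x$ with $c_x\ge0$. For each $x$, append $m$ rows having $c_x/m$ in position $x$ and zeros elsewhere. The new matrix $A_m$ is a joint law with marginal $P_X$, and $|f_{A_m}(w)-f_A(w)|\le m^{-\gamma}\|w\|\to0$.
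\end{proof}

Thus $\Sd_\alpha\le\Lr_\alpha\le\mathcal L^{\max}_\alpha$, and $\Lr_\alpha$ depends on $P_X$ only through its support. For $\alpha<\infty$, taking $D=\diag(P_{\tilde X}(x)^{1/\alpha})$ shows that
\begin{equation}\label{eq:sibson}
\Sd_\alpha(X\to Y|Z)=\max_{P_{\tilde X}}\big[I^{\mathrm S}_\alpha(\tilde X;YZ)-I^{\mathrm S}_\alpha(\tilde X;Z)\big],
\end{equation}
where $I^{\mathrm S}_\alpha$ is the Sibson MI \cite{Sibson}.

\section{Main Results}

We first treat binary data and databases of binary records. We then turn to larger alphabets, and end with a consequence for channel orders.

\begin{theorem}\label{thm:binary}
If $|\mathcal X|=2$, then for every $P_{YZ|X}$ and every $\alpha\in(1,\infty]$,
\begin{equation}
\Lr_\alpha(X\to Y|Z)=\Sd_\alpha(X\to Y|Z).
\end{equation}
\end{theorem}

The supremum over secrets is therefore a maximum over one real parameter. No conditional independence of $Y$ and $Z$ is assumed. The theorem follows from the next lemma, whose two parts are proved in Appendices~\ref{app:small} and~\ref{app:large}.

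\begin{lemma}\label{lem:key}
Let $A$ have two columns $a,b$ with positive entries.
\begin{itemize}
\item[(a)] If $1<\alpha\le2$ and $D=\diag(\|a\|,\|b\|)$, then $f_D-f_A$ is nonpositive and convex on $\mathbb R_+^2$.
\item[(b)] If $2\le\alpha<\infty$, there are $c\ge0$ and a finite positive measure $\mu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:mixture}
f_A(w_0,w_1)=c\,w_0+\int\big(x\,w_0^\alpha+w_1^\alpha\big)^{1/\alpha}\,d\mu(x),\qquad w_0,w_1\ge0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
By Lemma~\ref{lem:matrix}, we must show that
\begin{equation}\label{eq:goal}
\frac{W[f_A]}{V[f_A]}\le\max_D\frac{W[f_D]}{V[f_D]}.
\end{equation}
By continuity we may take $A$ to have positive entries.

Let $1<\alpha\le2$, and take $D$ from Lemma~\ref{lem:key}(a). A convex homogeneous function $g$ is subadditive, so $W[g]\ge V[g]$. Applying this to $f_D-f_A$ and to $f_A$ gives
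\[
W[f_D]-V[f_D]\ge W[f_A]-V[f_A]\ge0.
\]
Since also $V[f_D]\le V[f_A]$, \eqref{eq:goal} follows.

Let $2\le\alpha<\infty$, and let $\lambda$ be the right side of \eqref{eq:goal}. The function $w_0$ and each integrand in \eqref{eq:mixture} have the form $f_D$, so they satisfy $W[f_D]\le\lambda V[f_D]$. Integration gives $W[f_A]\le\lambda V[f_A]$.

Finally, let $\alpha\to\infty$ with $A$ fixed. On $\mathbb R^2$ the $\ell_\alpha$ and $\ell_\infty$ norms differ by a factor of at most $2^{1/\alpha}$, so both sides of \eqref{eq:goal} converge to their values at $\alpha=\infty$.
\end{proof}

Note that for $\alpha\in[2,\infty]$ this proves \eqref{eq:goal} for \emph{any} two binary-input channels $W$ and $V$.

\begin{example}
As in \cite[Ex.~1]{Robust}, let $Y$ and $Z$ be the outputs of independent binary symmetric channels with crossover probabilities $0<p<\frac12$ and $0<q\le\frac12$. There, $\mathcal L_\infty^{\max}(X\to Y|Z)=\log(2(1-p))$ regardless of $q$. In contrast,
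\begin{equation}\label{eq:bsc}
\Lr_\infty(X\to Y|Z)=\log\max\Big\{1+q(1-2p),\ \frac{1-p}{1-q}\Big\},
\end{equation}
which tends to zero with $q$.

To see this, take $D=\diag(1-t,t)$, with $t\le\frac12$ by symmetry. Then $V[f_D]=\max\{1-t,1-q\}$. The function $W[f_D]$ is convex in $t$ and symmetric about $\frac12$, so it is nonincreasing on $[0,\frac12]$, while $W[f_D]/(1-t)$ is nondecreasing. Hence $t=q$ is optimal. At this point $W[f_D]=\max\{(1-q)^2+2q(1-q)(1-p),\,1-p\}$, which gives \eqref{eq:bsc}.
\end{example}

The following theorem extends the formula to databases. The records may be correlated, and the secret may depend on all of them jointly.

\begin{theorem}\label{thm:add}
Let $X=(X_1,\dots,X_n)$ have support $\mathcal X_1\times\dots\times\mathcal X_n$, and let $P_{YZ|X}=\prod_iP_{Y_iZ_i|X_i}$. For $\alpha\in(1,\infty]$,
\begin{equation}
\Lr_\alpha(X\to Y|Z)=\sum_i\Lr_\alpha(X_i\to Y_i|Z_i),
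\end{equation}
and the same holds for $\Sd_\alpha$. In particular, $\Lr_\alpha(X\to Y|Z)=\Sd_\alpha(X\to Y|Z)$ if every $X_i$ is binary.
\end{theorem}
\begin{proof}
It suffices to take $n=2$. Let $\lambda_i$ be the supremum in \eqref{eq:matrix} for the pair $(W_i,V_i)$. Matrices $A_1\otimes A_2$ give the lower bound $\lambda_1\lambda_2$. For the upper bound we use the standard device of replacing one coordinate at a time. For fixed $w'\ge0$, the map $w\mapsto f_A(w\otimes w')$ equals $f_{A'}$ for some $A'\ge0$, and likewise in the other coordinate. Therefore
\[
(W_1\otimes W_2)[f_A]\le\lambda_1(V_1\otimes W_2)[f_A]\le\lambda_1\lambda_2(V_1\otimes V_2)[f_A].
\]
If $A$ is diagonal, then $A'$ can be taken diagonal, so the argument also applies to $\Sd_\alpha$. The last claim follows from Theorem~\ref{thm:binary}.
\end{proof}

The next example shows that Theorem~\ref{thm:binary} cannot be extended to any larger alphabet, at any $\alpha>1$, even when $Z-X-Y$ holds.

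\begin{example}\label{ex:ternary}
Let $X\in\{0,1,2\}$ have law $(\frac14,\frac12,\frac14)$, let $Y=X\bmod2$, and let
\[
P_{Z|X=0}=(\tfrac12,\tfrac12,0),\qquad P_{Z|X=1}=(\tfrac14,\tfrac12,\tfrac14),\qquad P_{Z|X=2}=(0,\tfrac12,\tfrac12).
\]
One may think of $X$ as a genotype, $Z$ as the genotype of a child, and $Y$ as indicating whether $X$ is heterozygous. We claim that for every $\alpha\in(1,\infty]$,
\[
\Sd_\alpha(X\to Y|Z)<\Lr_\alpha(X\to Y|Z)=\log2.
\]
Since $Y$ is binary, \eqref{eq:basic} gives $W[f_A]\le2^\gamma V[f_A]$. The secret $U=Y$ is uniform and independent of $Z$, so it attains $\log2$. For $D=\diag(r_0,r_1,r_2)$, equality in \eqref{eq:basic} would require
\[
\|(r_0V(z|0),\,r_2V(z|2))\|=r_1V(z|1)\quad\text{for all }z.
\]
The cases $z=0,2$ give $r_0=r_2=r_1/2$. The case $z=1$ then gives $2^{1/\alpha}r_1=2r_1$, so $D=0$. As the maximum over $D$ is attained, the claim follows. Duplicating a symbol of $X$ gives examples on larger alphabets. By Theorem~\ref{thm:add}, the gap $\Lr_\alpha-\Sd_\alpha$ can be arbitrarily large.
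\end{example}

For general alphabets, the cases $\alpha=\infty$ and $\alpha<\infty$ behave differently. The next theorem evaluates the quantity in \cite[Remark~5]{IWK}. Its proof is a multiplicative form of the duality between decision problems and simulation due to Blackwell and Le~Cam \cite{Blackwell,LeCam}; see \cite{McIver} for that duality in terms of leakage.

\begin{theorem}\label{thm:lp}
For every $P_{XYZ}$,
\begin{equation}\label{eq:lp}
\Lr_\infty(X\to Y|Z)=\log\min\Big\{\lambda:\ P_{YZ|X}(y,z|x)\le\lambda\sum_{z'}P_{Z|X}(z'|x)K(y,z|z')\ \ \forall x,y,z\Big\},
\end{equation}
where the minimum is also over channels $K$ from $\mathcal Z$ to $\mathcal Y\times\mathcal Z$. This is a linear program in $\lambda$ and $\lambda K$.
\end{theorem}
\begin{proof}
Write $o=(y,z)$. Given $A$, choose for each $o$ a row $a_o$ that maximizes $\langle a_o,w_o\rangle$. Keeping only these rows preserves $W[f_A]$ and does not increase $V[f_A]$. Conversely, any matrix with rows $a_o$ has $W[f_A]\ge\sum_o\langle a_o,w_o\rangle$. The supremum in \eqref{eq:matrix} therefore equals
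\[
\max\Big\{\sum_o\langle a_o,w_o\rangle:\ a_o\ge0,\ \ \langle a_o,v_{z'}\rangle\le t_{z'}\ \ \forall o,z',\ \ \sum_{z'}t_{z'}\le1\Big\}.
\]
The dual program minimizes $\lambda$ over $k_{oz'}\ge0$, subject to $\sum_ok_{oz'}=\lambda$ and $w_o\le\sum_{z'}k_{oz'}v_{z'}$. Put $K(o|z')=k_{oz'}/\lambda$.
\end{proof}

If $K$ is required to output $z=z'$, then \eqref{eq:lp} becomes $\log\max_z\sum_y\max_{x:P_{XZ}(x,z)>0}P_{Y|XZ}(y|x,z)$, the conditional maximal leakage of \cite{IWK}. Thus, forbidding the secret to depend on $Z$ amounts to allowing the simulator $K$ to rewrite $Z$.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in(1,\infty)$. It is NP-hard to approximate $\Lr_\alpha(X\to Y|Z)$ within additive error $1/|\mathcal X|$, given $P_{XYZ}$ as a table of rationals. This holds even if $X$ is uniform, $Z-X-Y$ holds, and $Z$ is the output of an erasure channel with erasure probability $\frac12$.
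\end{theorem}

The proof is in Appendix~\ref{app:hard}. By contrast, $\mathcal L^{\max}_\alpha(X\to Y|Z)$ is obtained from $|\mathcal Z|$ concave maximizations \cite[Thm.~2]{Robust}. Hardness results for a different problem, the design of a mechanism under Shannon MI, appear in \cite{BV}.

Our last result shows that the threshold $\alpha=2$ in Lemma~\ref{lem:key}(b) is sharp.

\begin{theorem}\label{thm:order}
Let $\alpha\in(1,\infty]$. The implication
\begin{equation}\label{eq:order}
\IA(X;Y)\ge\IA(X;Z)\ \ \forall P_X\quad\Longrightarrow\quad\IA(U;Y)\ge\IA(U;Z)\ \ \forall P_{UX}\text{ with }U-X-(Y,Z)
\end{equation}
holds for all pairs of binary-input channels $P_{Y|X},P_{Z|X}$ if and only if $\alpha\ge2$.
\end{theorem}

For finite $\alpha$, the hypothesis is the $\alpha$-more capable order of \cite{Hirche}. The case $\alpha=\infty$ is classical \cite{Blackwell}.

\begin{proof}
Here put $W=P_{Y|X}$ and $V=P_{Z|X}$. The hypothesis says that $W[f_D]\ge V[f_D]$ for all diagonal $D$, and the conclusion says the same for all $A$. For $\alpha\ge2$, apply \eqref{eq:goal} with $W$ and $V$ exchanged.

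Let $1<\alpha<2$. Identify $f_A$ with $t\mapsto f_A(1,t)$, and set
\[
\Delta_tf=f(t/2)+f(3t/2)-2f(t)=t^2\int_{1/2}^{3/2}\big(\tfrac12-|s-1|\big)f''(ts)\,ds.
\]
For $D=\diag(r_0,r_1)\ne0$, the function $t^{2-\alpha}f_D''(t)=(\alpha-1)r_0^\alpha r_1^\alpha(r_0^\alpha+r_1^\alpha t^\alpha)^{1/\alpha-2}$ is nonincreasing. Hence $t^{-\alpha}\Delta_tf_D\ge\Delta_1f_D$ for $0<t\le1$. On the other hand, $f_A(t)=\|(1+t,1+2t)\|$ is strictly convex and is smooth at $0$. Thus $\Delta_tf_A=O(t^2)$, and we can fix $t<1$ with $t^{-\alpha}\Delta_tf_A<\Delta_1f_A$.

Give the channels the likelihood vectors
\begin{align*}
W:&\quad 2\eta(1,1),\quad \eta t^{-\alpha}(1,t/2),\quad \eta t^{-\alpha}(1,3t/2),\\
V:&\quad \eta(1,1/2),\quad \eta(1,3/2),\quad 2\eta t^{-\alpha}(1,t).
\end{align*}
The two triples have the same sum, so for small $\eta>0$ a common fourth vector completes both to channels. Then $W[f]-V[f]=\eta(t^{-\alpha}\Delta_tf-\Delta_1f)$, which is nonnegative for every $f_D$ and negative for $f_A$.
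\end{proof}

\section{Concluding Remarks}

When secrets are functions of the data alone, the leakage responds to the quality of the side information, as \eqref{eq:bsc} shows. It can be evaluated exactly for binary records under memoryless channels at every order $\alpha>1$, and for arbitrary finite alphabets at $\alpha=\infty$. For rational $\alpha\in(1,\infty)$ and general alphabets, Theorem~\ref{thm:hard} excludes an efficiently computable formula unless $\mathrm P=\mathrm{NP}$. It leaves open whether a constant additive error can be achieved in polynomial time.

\appendices

\section{Proof of Lemma~\ref{lem:key}(a)}\label{app:small}

Write $f(t)=f_A(1,t)$, and for each row $u$ put
\[
\ell_u=a_u+b_ut,\qquad p_u=\ell_u^\alpha/f(t)^\alpha,\qquad \xi_u=b_ut/\ell_u.
\]
Then $\sum_up_u=1$. With $m_j=\sum_up_u\xi_u^j$, differentiation gives
\begin{equation}\label{eq:deriv}
tf'=fm_1,\qquad t^2f''=(\alpha-1)f\,(m_2-m_1^2).
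\end{equation}
Regard $\xi\in[0,1]$ as a random variable under $p$. Put
\[
s_0=\mathbb E(1-\xi)^\alpha=\|a\|^\alpha/f^\alpha,\qquad s_1=\mathbb E\,\xi^\alpha=t^\alpha\|b\|^\alpha/f^\alpha,
\]
so that $s_0+s_1\le1$. For $g(t)=f_D(1,t)$ we have $g=f\,(s_0+s_1)^{1/\alpha}\le f$. Applying \eqref{eq:deriv} to $g$ gives
\begin{equation}\label{eq:gder}
t^2g''=(\alpha-1)f\,(s_0+s_1)^{1/\alpha-2}s_0s_1\ \ge\ (\alpha-1)f\,\frac{s_0s_1}{s_0+s_1}.
\end{equation}
For $c\in[0,1]$ we have $\xi-c=(1-c)\xi-c(1-\xi)$, a difference of nonnegative terms. Since $\alpha\le2$, it follows that
\[
(\xi-c)^2\le(1-c)^2\xi^\alpha+c^2(1-\xi)^\alpha.
\]
Taking expectations with $c=s_1/(s_0+s_1)$ gives $m_2-m_1^2=\Var\xi\le s_0s_1/(s_0+s_1)$. By \eqref{eq:deriv} and \eqref{eq:gder}, $g-f$ is convex on $(0,\infty)$. Its perspective is $f_D-f_A$, which is therefore convex on the open quadrant, and by continuity on $\mathbb R_+^2$. \hfill$\blacksquare$

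\section{Proof of Lemma~\ref{lem:key}(b)}\label{app:large}

Put $\beta=1/\alpha$, $\theta=\pi/\alpha\le\pi/2$, and $\omega=e^{\ii\theta}$. Using principal powers, extend $f$ to complex arguments:
\[
f(z)=\Big(\sum_u(a_u+b_uz)^\alpha\Big)^{\beta}.
\]
If $0<\arg z\le\theta$, then $0<\arg(a_u+b_uz)<\theta$, so each summand lies in the open upper half-plane. Hence $f$ is analytic near the closed sector $|\arg z|\le\theta$, and $0<\arg f(z)<\theta$ when $0<\arg z\le\theta$. Define
\[
G(r)=\im f(r^\beta\omega),\qquad H(r)=G(r)^\alpha,\qquad r\ge0.
\]
Then $G(0)=0$, $G(r)>0$ for $r>0$, and $r^{-\beta}G(r)\to\|b\|\sin\theta$ as $r\to\infty$. We show that $H$ is convex, and then recover $\mu$ from $G$ by Abel and Stieltjes inversion.

\subsection{Convexity of $H$}

We need the following inequality, which is proved in Appendix~\ref{app:trig}.

\begin{lemma}\label{lem:trig}
Let $\alpha\ge2$, $\theta=\pi/\alpha$, $0\le\psi\le\theta$, and $\psi-\theta\le\delta\le\psi$. Then
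\[
T(\delta):=\sin\theta\Big[\sin\delta\,\sin(\psi+(\alpha-1)\delta)-\frac{\sin\psi\,\sin\alpha\delta}{\alpha}\Big]+\sin^2\delta\,\sin(3\psi-\theta+(\alpha-2)\delta)\ \ge\ 0.
\]
\end{lemma}

Let $\rho=r^\beta>0$ and $\Gamma(\rho)=\im f(\rho\omega)$. Then $H'(r)=(\Gamma/\rho)^{\alpha-1}\Gamma'$. The derivative of this expression in $\rho$ has the sign of
\[
J=\Gamma\cdot\rho^2\Gamma''+(\alpha-1)\,\rho\Gamma'\,(\rho\Gamma'-\Gamma).
\]
At $z=\rho\omega$ we have $\rho\Gamma'=\im(zf')$ and $\rho^2\Gamma''=\im(z^2f'')$. The formulas \eqref{eq:deriv} remain valid at $t=z$, with complex $p_u$ and $\xi_u$. Using the identity $(\im fm)^2-\im f\,\im(fm^2)=|f|^2(\im m)^2$, we obtain
\begin{equation}\label{eq:J}
\frac J{\alpha-1}=|f|^2(\im m_1)^2-\im f\cdot\im\Big(f\sum_up_u\xi_u(1-\xi_u)\Big).
\end{equation}

Write $\phi=\arg f(z)$, $\psi=\theta-\phi$, and $\arg\ell_u=\phi+\delta_u$. Then $\psi-\theta<\delta_u<\psi$ and $p_u=q_ue^{\ii\alpha\delta_u}$ with $q_u>0$. The identity $\sum_up_u=1$ becomes
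\begin{equation}\label{eq:moments}
\sum_uq_u\cos\alpha\delta_u=1,\qquad\sum_uq_u\sin\alpha\delta_u=0.
\end{equation}
The law of sines in the triangle with vertices $0,a_u,\ell_u$ gives
\[
\xi_u=\frac{\sin(\phi+\delta_u)}{\sin\theta}e^{\ii(\psi-\delta_u)},\qquad
1-\xi_u=\frac{\sin(\psi-\delta_u)}{\sin\theta}e^{-\ii(\phi+\delta_u)}.
\]
By \eqref{eq:J}, $J$ is a positive multiple of $\Sigma_1^2-\Sigma_2\sin\phi$, where
\begin{align*}
\Sigma_1&=\sum_uq_u\sin(\phi+\delta_u)\sin(\psi+(\alpha-1)\delta_u),\\
\Sigma_2&=\sum_uq_u\sin(\phi+\delta_u)\sin(\psi-\delta_u)\sin(\psi+(\alpha-2)\delta_u).
\end{align*}
From $(\Sigma_1-\sin\phi\sin\psi)^2\ge0$ and the first part of \eqref{eq:moments},
\begin{equation}\label{eq:tangent}
\frac{\Sigma_1^2}{\sin\phi}-\Sigma_2\ \ge\ 2\Sigma_1\sin\psi-\sin\phi\sin^2\psi-\Sigma_2=\sum_uq_u\im\big(e^{\ii\alpha\delta_u}Q(\delta_u)\big),
\end{equation}
where
\[
Q(\delta)=e^{\ii\psi}\cdot\sin(\phi+\delta)e^{-\ii\delta}\cdot\big[2\sin\psi-\sin(\psi-\delta)e^{-\ii\delta}\big]-\ii\sin\phi\sin^2\psi.
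\]
Put $\zeta=e^{-\ii\delta}\sin\delta$. The second factor equals $\sin\phi+\zeta e^{-\ii\phi}$, and the bracket equals $\sin\psi+\zeta e^{\ii\psi}$. Since $e^{\ii\psi}\sin\phi+e^{-\ii\phi}\sin\psi=\sin\theta$, expanding gives
\[
Q(\delta)=\sin\phi\sin\psi\cos\psi+\zeta e^{\ii\psi}\sin\theta+\zeta^2e^{\ii(3\psi-\theta)}.
\]
Thus $\im(e^{\ii\alpha\delta}Q(\delta))$ differs from $T(\delta)$ by a constant multiple of $\sin\alpha\delta$. By the second part of \eqref{eq:moments}, the right side of \eqref{eq:tangent} equals $\sum_uq_uT(\delta_u)$, which is nonnegative by Lemma~\ref{lem:trig}.

Hence $J\ge0$, and $H$ is convex. As $H(0)=0$ and $H>0$ elsewhere, $H$ is also strictly increasing.

\subsection{Construction of $\mu$}

For $x>0$ let
\[
M(x)=\frac1\theta\int_0^x(x-r)^{-\beta}G'(r)\,dr.
\]
This is finite because $G'$ is continuous on $(0,\infty)$ and is $O(r^{\beta-1})$ at zero. Substitute $G(r)=\tau G(x)$, that is, $r=r_\tau(x):=H^{-1}(\tau^\alpha H(x))$. Then
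\[
M(x)=\frac1\theta\int_0^1(1-\tau^\alpha)^{-\beta}\Big(\frac{H(x)-H(r_\tau(x))}{x-r_\tau(x)}\Big)^{\beta}d\tau.
\]
The inner quotient is the slope of a chord of the convex function $H$, and both ends of the chord increase with $x$. So $M$ is nonnegative and nondecreasing.

Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,x])=M(x+)$. Tonelli's theorem and the beta integral $\int_v^r(r-x)^{\beta-1}(x-v)^{-\beta}dx=\pi/\sin\theta$ give
\begin{equation}\label{eq:abel}
\sin\theta\int(r-x)_+^\beta\,d\mu(x)=\beta\sin\theta\int_0^r(r-x)^{\beta-1}M(x)\,dx=G(r).
\end{equation}
Dividing by $r^\beta$ and letting $r\to\infty$ shows, by monotone convergence, that $\mu$ has total mass $\|b\|$.

\subsection{Inversion}

The function $F(s)=f(s^\beta)$ is analytic off $(-\infty,0]$, real for $s>0$, and continuous up to each side of the cut. Moreover $F(s)-F(0)=O(|s|^\beta)$ at both $0$ and $\infty$. Cauchy's formula for $(F(s)-F(0))/s$ on a keyhole contour gives the usual Stieltjes representation (see \cite{SSV})
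\[
F(s)-F(0)=\frac1\pi\int_0^\infty\frac{s\,G(r)}{r(r+s)}\,dr,\qquad s>0.
\]
The same formula holds for $(x+s)^\beta$, with $\sin\theta\,(r-x)_+^\beta$ in place of $G(r)$. By \eqref{eq:abel} and Tonelli's theorem,
\begin{equation}\label{eq:F}
F(s)=F(0)+\int\big[(x+s)^\beta-x^\beta\big]\,d\mu(x).
\end{equation}
Since $F(s)\ge s^\beta\|b\|$ and $\mu$ has mass $\|b\|$, this implies
\[
\int\big[x^\beta+s^\beta-(x+s)^\beta\big]\,d\mu(x)\le F(0).
\]
As $s\to\infty$, the integrand increases to $x^\beta$. Hence $c:=F(0)-\int x^\beta d\mu\ge0$, and \eqref{eq:F} reads $f(t)=c+\int(x+t^\alpha)^\beta d\mu(x)$. Homogeneity gives \eqref{eq:mixture} for $w_0>0$. For $w_0=0$, both sides equal $w_1\|b\|$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:trig}}\label{app:trig}

Since $T(0)=0$, assume $d=|\delta|\in(0,\theta]$, and put $\kappa=\sin(\alpha d)/(\alpha\sin d)\ge0$. We have
\begin{equation}\label{eq:kappa}
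\cos((\alpha-1)d)\le\kappa\le\cos d.
\end{equation}
The upper bound holds because $(\sin x)/x$ decreases on $(0,\pi]$. The lower bound holds because $\alpha^{-1}\sin\alpha d-\sin d\cos((\alpha-1)d)$ vanishes at $0$ and has derivative $(\alpha-2)\sin d\sin((\alpha-1)d)\ge0$.

We also use two simple facts. First, $\sin(\theta-\psi)\le\sin\theta\cos\psi$. Second, a sinusoid $c_1\cos y+c_2\sin y$ that is nonnegative at both ends of an interval shorter than $\pi$ is nonnegative throughout it.

\emph{Case 1: $\delta=d\le\psi$.} With $\chi=3\psi-\theta+(\alpha-2)d\le\pi$,
\begin{equation}\label{eq:case1}
\frac{T}{\sin d}=\sin\theta\,\big[\sin(\psi+(\alpha-1)d)-\kappa\sin\psi\big]+\sin d\,\sin\chi.
\end{equation}
Suppose $\chi\le0$. Then $\psi+d\le\psi+(\alpha-1)d\le2\psi+(\alpha-2)d\le\theta\le\pi/2$. By \eqref{eq:kappa}, the bracket is at least $\sin(\psi+d)-\cos d\sin\psi=\sin d\cos\psi$. Also $0\le-\chi\le\theta-\psi$, so $\sin\chi\ge-\sin\theta\cos\psi$. Hence $T\ge0$.

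Suppose $\chi>0$. The last term of \eqref{eq:case1} is nonnegative, so it suffices to show that the bracket is nonnegative. The bracket is a sinusoid in $\psi$ and is nonnegative at $\psi=0$, so we need only check $\psi=\theta$. That is, we need
\[
\Psi(d):=\alpha\sin d\,\sin(\theta+(\alpha-1)d)-\sin\theta\sin\alpha d\ \ge\ 0\quad\text{on }[0,\theta].
\]
Direct calculation gives
\[
\Psi(0)=\Psi'(0)=\Psi(\theta)=0,\qquad\Psi''+\alpha^2\Psi=2\alpha(\alpha-1)\cos(\theta+(\alpha-2)d).
\]
The Wronskian $\Psi'\sin\alpha d-\alpha\Psi\cos\alpha d$ vanishes at $0$ and at $\theta$. Its derivative $(\Psi''+\alpha^2\Psi)\sin\alpha d$ is nonnegative on $[0,\theta/2]$ and nonpositive on $[\theta/2,\theta]$. The Wronskian is therefore nonnegative, so $\Psi/\sin\alpha d$ is nondecreasing on $(0,\theta)$. Its limit at $0$ is zero, and hence $\Psi\ge0$.

\emph{Case 2: $\delta=-d$ with $d\le\theta-\psi$.} With $y=(\alpha-1)d-\psi\le\pi-\theta$,
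\begin{equation}\label{eq:case2}
\frac T{\sin d}=\sin\theta\,[\sin y+\kappa\sin\psi]-\sin d\,\sin(y+\theta-2\psi-d).
\end{equation}
Suppose $y\ge d$. Drop the nonnegative term containing $\kappa$, and view the rest as a sinusoid in $y$. Its values at $y=d$ and $y=\pi-\theta$ are, respectively,
\[
\sin d\,[\sin\theta-\sin(\theta-2\psi)]\ge0,\qquad\sin^2\theta-\sin^2(\psi+d)+\sin^2\psi\ge0.
\]
Hence $T\ge0$.

Suppose $y<d$. By \eqref{eq:kappa}, the bracket in \eqref{eq:case2} is at least $\sin((\alpha-1)d)\cos\psi\ge\sin d\cos\psi$. The angle $y+\theta-2\psi-d=\theta-3\psi+(\alpha-2)d$ lies in $[-\pi,\theta-\psi]$, so its sine is at most $\sin\theta\cos\psi$. Again $T\ge0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from computing the independence number $k$ of a graph on $n\ge2$ vertices, which is NP-hard \cite{Karp}. Put
\[
m=\max\{\alpha,1/\gamma\},\qquad\sigma=\frac\gamma{6n^2},\qquad\eta=\frac\sigma m\Big(\frac\sigma2\Big)^m.
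\]
Take $N=n^C$, where the integer $C$ depends only on $\alpha$ and is large enough that $N^\gamma\ge2n/\eta$ and $N^{1/\alpha}\ge16n$.

Let $X$ be uniform on the vertices of $N$ disjoint copies of the graph. To generate $Y$, choose a uniform vertex $X'$ in the copy containing $X$. Release the unordered pair $\{X,X'\}$ if it is an edge, and release $X$ otherwise. Independently, let $Z$ equal $X$ or an erasure symbol, each with probability $\frac12$.

For a matrix $A$ with columns $a_x$, define the defect of an edge $xx'$ to be $\|a_x\|+\|a_{x'}\|-\|a_x+a_{x'}\|\ge0$. Let $L$ be $1/n$ times the sum of all defects, and put $I=\sum_x\|a_x\|$ and $B=\|\sum_xa_x\|$. Then $P_{Y|X}[f_A]=I-L$, and so
\[
\frac{W[f_A]}{V[f_A]}=\frac{2I-L}{I+B}.
\]
Let $\Phi(t)=2/(1+(Nt)^{-\gamma})$ and $\bar k=k+\frac12$. We claim that
\begin{equation}\label{eq:sandwich}
\Phi(k)\le\sup_A\frac{2I-L}{I+B}\le\Phi(\bar k).
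\end{equation}
For the lower bound, let $A$ be the diagonal indicator of an independent set of size $Nk$. Then $L=0$, $I=Nk$, and $B=(Nk)^{1/\alpha}$.

For the upper bound it suffices to show that $(N\bar k)^{-\gamma}I\le B+L/2$. Let $I_j,B_j,L_j$ be the corresponding quantities for copy $j$. By \eqref{eq:basic}, $B\ge N^{-\gamma}\sum_jB_j$, so it is enough to prove
\begin{equation}\label{eq:copy}
B_j+\tfrac12N^\gamma L_j\ge\bar k^{-\gamma}I_j.
\end{equation}
Normalize so that $I_j=1$. If some edge of the copy has defect greater than $\eta$, then $\frac12N^\gamma L_j\ge1$ and \eqref{eq:copy} holds.

Otherwise, let $S$ be the set of vertices of the copy with $\|a_x\|\ge\sigma$. Then $\sum_{x\in S}\|a_x\|\ge1-n\sigma$. For $x\in S$ put $u_x=a_x/\|a_x\|$. On an edge $xx'$ inside $S$, the triangle inequality gives
\[
\|a_x+a_{x'}\|\le\sigma\|u_x+u_{x'}\|+(\|a_x\|-\sigma)+(\|a_{x'}\|-\sigma),
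\]
so $\|\frac12(u_x+u_{x'})\|\ge1-\eta/(2\sigma)$. Clarkson's inequalities \cite{Clarkson} imply that unit vectors $u,u'$ of $\ell_\alpha$ satisfy
\[
\|\tfrac12(u+u')\|^m+\|\tfrac12(u-u')\|^m\le1.
\]
Hence $\|\frac12(u_x-u_{x'})\|^m\le m\eta/(2\sigma)\le(\sigma/2)^m$, that is, $\|u_x-u_{x'}\|\le\sigma$.

On each connected component $E$ of the subgraph induced by $S$, the vectors $u_x$ therefore lie within $n\sigma$ of one unit vector, and
\[
\Big\|\sum_{x\in E}a_x\Big\|\ge(1-n\sigma)\sum_{x\in E}\|a_x\|.
\]
There are at most $k$ components, since one vertex from each gives an independent set. By nonnegativity and \eqref{eq:basic},
\[
B_j\ge k^{-\gamma}(1-n\sigma)^2\ge k^{-\gamma}\Big(1-\frac\gamma{3n}\Big)\ge k^{-\gamma}\Big(1-\frac1{2k+1}\Big)^{\gamma}=\bar k^{-\gamma}.
\]
This proves \eqref{eq:copy}, and hence \eqref{eq:sandwich}.

On $[1,n]$, the derivative of $\gamma^{-1}\log\Phi$ is at least $N^{-\gamma}/(2n^2)$. By Lemma~\ref{lem:matrix} and \eqref{eq:sandwich}, the ranges of $\Lr_\alpha$ for consecutive values of $k$ are therefore separated by at least
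\[
\frac{N^{-\gamma}}{4n^2}\ge\frac4{nN}=\frac4{|\mathcal X|}.
\]
An approximation within $1/|\mathcal X|$ thus determines $k$. The construction has size polynomial in $n$, and the thresholds can be computed to the required accuracy in polynomial time. \hfill$\blacksquare$

\end{document}
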